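\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Sparsest Flow Networks that are Dual to Network Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked data often have far more edges than data points. The network Lasso
(nLasso), which learns a clustered graph signal from such data, is dual to a
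minimum-cost flow problem that uses every edge. This paper determines how many
edges the flow problem needs. To reproduce the nLasso fit on $n$ nodes with
relative error $\delta$, for all labels and all values of the tuning parameter,
$\Theta(\min\{n/\delta^{4},n^{2}\})$ edges are sufficient and, in the worst case,
necessary. For errors in $\ell_p$ with fixed $p\ge2$, the answer is
$\Theta(\min\{n/\delta^{2p},n^{2}\})$. Our main technical results are the lower
bounds. Up to logarithmic factors, the exponent four persists for unweighted, fully
labeled graphs and flow networks with arbitrary auxiliary nodes.
\end{abstract}

\section{Introduction}

The network Lasso (nLasso) learns from partially labeled networked data by
penalizing total variation (TV) \cite{Hallac}. Jung \cite{Jung} showed that its
dual is a minimum-cost flow problem and that nLasso solutions can be read off from
optimal flows. The duality has since been used for local clustering \cite{Local}
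and federated learning \cite{GTV}. Other exact descriptions of TV minimizers use
parametric cuts \cite{Hochbaum,ChambolleDarbon} or minmax formulas \cite{Minmax}.
These results work with the whole data network. The conclusion of \cite{Jung}
raises the problem of sparsifying this network while keeping nLasso accurate. We
find the optimal trade-off between the number of edges and the accuracy.

The closest earlier work concerns cut values. All cuts are preserved within a factor
$1+\varepsilon$ by a reweighted subgraph with $O(n/\varepsilon^{2})$ edges
\cite{BSS}, improving on \cite{BK}, and this is optimal \cite{Andoni,Carlson}. The
effect of sparsification on estimators has been bounded for Laplacian smoothing
\cite{Sadhanala,Calandriello}. Replacing the graph by a chain retains a worst-case
risk bound for TV denoising \cite{DFS}, but it does not retain the estimate.

In contrast to \cite{Andoni,Carlson}, we ask for the minimizer of a problem instead
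of its value. Their bounds do not settle this question. For instance, multiplying
all weights by $1+\delta$ changes every cut by that factor, yet it moves the nLasso
fit by a relative $\ell_2$ error of at most $\delta$ (see \eqref{eq:path}). One
might therefore hope that about $n/\delta^{2}$ edges suffice. They do not.

Our contributions are the following.
\begin{itemize}
\item We extend the duality of \cite{Jung} to flow problems on a subgraph with
$O(n(2/\delta)^{2p})$ edges, at the price of a relative $\ell_p$ error $\delta$,
$p\ge2$. One subgraph serves all sampling sets, labels and tuning parameters.
\item We prove a matching lower bound, up to the point where it reaches order $n^2$.
It covers all flow networks on the data nodes, whether or not they are subgraphs.
\item We show that, up to logarithmic factors, $n/\delta^{4}$ edges can be needed
even if the graph is unweighted and every node is labeled.
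\item We show that $O(n/\delta^{2})$ edges suffice for the whole solution path when
the labels are fixed in advance.
\end{itemize}
For $p=2$, the first item is a short consequence of \cite{BSS} and strong convexity.
The lower bounds are the core of the paper and are, to our knowledge, new. Their
outer structure, which compares a large family of distinguishable graphs with the
number of sparse ones, follows \cite{Carlson}.

{\bf Notation.} We write $[N]=\{1,\dots,N\}$ and $\clip(t)=\max\{-1,\min\{1,t\}\}$.
Scalar functions act on vectors entrywise. The mean absolute value of a vector over
a set $\Rd$ is $|z|_{\Rd}:=|\Rd|^{-1}\sum_{i\in\Rd}|z_i|$. H\"older's inequality
gives $|z|_{\Rd}\le|\Rd|^{-1/p}\|z\|_p$. Logarithms are natural, and the constants
hidden in $O(\cdot)$ are absolute.

\section{Recovering Graph Signals from Samples}
\label{sec:setup}

Let $\G=(\V,\E,W)$ be an undirected graph with $n$ nodes and positive edge weights.
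We observe labels $x\in\R^{\M}$ on a nonempty sampling set $\M\subseteq\V$. For
$\lambda>0$, nLasso minimizes
\begin{equation}
\label{eq:nlasso}
\mathcal{L}_{\G}(u):=\frac12\sum_{i\in\M}(x_i-u_i)^2+\lambda\TV_{\G}(u),
\qquad \TV_{\G}(u):=\sum_{\{i,j\}\in\E}W_{ij}|u_i-u_j|,
\end{equation}
over all signals $u\in\R^{\V}$.

A flow assigns numbers $y_{ij}=-y_{ji}$ to the edges. Its supply at node $i$ is the
net outflow $r_i:=\sum_j y_{ij}$. The dual of \eqref{eq:nlasso} is the flow problem
\begin{equation}
\label{eq:flow}
\min_{y}\ \sum_{i\in\M}r_i(r_i/2-x_i)\quad\text{s.t.}\quad
|y_{ij}|\le\lambda W_{ij}\ \text{ on }\E,\qquad r_i=0\ \text{ for }i\notin\M .
\end{equation}
(In \cite{Jung}, the supplies are routed through one extra node.) Both problems have
solutions. By the duality of \cite{Jung}, a signal $u$ and a feasible flow $y$ are
both optimal if and only if
\begin{equation}
\label{eq:oc}
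u_i=x_i-r_i\ \text{ for }i\in\M,\qquad
y_{ij}=\lambda W_{ij}\ \text{ on every edge with }u_i>u_j .
\end{equation}
The optimal supplies are unique by strict convexity. Hence all solutions have the
same restriction to $\M$. We call it the \emph{fit} and denote it by
$P_{\G}(x,\lambda)$. Solutions need not be unique outside $\M$, so we measure
distances on $\M$.

Clearly $P_{\G}(sx,s\lambda)=sP_{\G}(x,\lambda)$ for $s>0$. We also need three
consequences of \eqref{eq:oc}. First,
\begin{equation}
\label{eq:degree}
|x_i-u_i|\le\lambda\sum_jW_{ij}\qquad\text{for }i\in\M .
\end{equation}
Second, $\ip{r}{z}=\sum_{\{i,j\}\in\E}y_{ij}(z_i-z_j)$ for every signal $z$, so
\begin{equation}
\label{eq:support}
\ip{r}{z}\le\lambda\TV_{\G}(z),\quad\text{with equality if $z=\varphi(u)$ for a
nondecreasing $\varphi$.}
\end{equation}
Third, we have the familiar maximum principle
\begin{equation}
\label{eq:max}
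\|P_{\G}(x,\lambda)-P_{\G}(x',\lambda)\|_\infty\le\|x-x'\|_\infty .
\end{equation}
To see this, take optimal pairs $(u,y)$ and $(u',y')$. Put
$\mu=\max_{i\in\M}(u_i-u_i')$ and $S=\{i\in\V:u_i-u_i'\ge\mu\}$. An edge from
$i\in S$ to $j\notin S$ has $u_i-u_j>u_i'-u_j'$, and hence $y_{ij}\ge y'_{ij}$.
Summing over these edges gives $\sum_{i\in S\cap\M}(x_i-x_i'-\mu)\ge0$. Thus
$\mu\le\|x-x'\|_\infty$, and \eqref{eq:max} follows by symmetry.

\section{Network Lasso and its Sparse Duals}
\label{sec:main}

We keep nLasso on $\G$ and pose the flow problem on another weighted graph $\Hn$.

\begin{definition}
A weighted graph $\Hn$ whose node set contains $\V$ is a \emph{$(p,\delta)$-dual} of
$(\G,\M)$ if
\[
\|P_{\Hn}(x,\lambda)-P_{\G}(x,\lambda)\|_p\le\delta\|x\|_p
\qquad\text{for all }x\in\R^{\M}\text{ and }\lambda>0 .
\]
Nodes of $\Hn$ outside $\V$ are unsampled and are called \emph{auxiliary}.
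\end{definition}

Thus the optimal supplies of \eqref{eq:flow} on $\Hn$ approximate the nLasso
residuals on $\G$. The duality of \cite{Jung} says that $\G$ is a $(p,0)$-dual of
itself. Our main result gives the size of the sparsest dual at a prescribed accuracy.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $n\ge C$,
$0<\delta<c$ and $2\le p<\infty$.
\begin{enumerate}
\item[(a)] Every graph $\G$ on $n$ nodes has a reweighted subgraph $\Hn$ with at most
$Cn(2/\delta)^{2p}$ edges that is a $(p,\delta)$-dual of $(\G,\M)$ for every $\M$.
Any signal that satisfies \eqref{eq:oc} with a feasible flow on $\Hn$ minimizes
$\mathcal{L}_{\G}$ within a factor $1+(\delta/2)^p$.
\item[(b)] There is a pair $(\G,\M)$ on $n$ nodes for which every $(p,\delta)$-dual
without auxiliary nodes has at least
\[
c\,\min\{n(c/\delta)^{2p},\,n^2\}
\]
edges. For $p=\infty$, this holds with the bound $cn^2$.
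\item[(c)] If auxiliary nodes are admitted, (b) remains true when
$(c/\delta)^{2p}\le\sqrt n$. Otherwise it remains true with the bound divided by
$\log n$.
\end{enumerate}
\end{theorem}

The graphs behind (b) have unsampled nodes. The next result shows that neither full
sampling nor a smaller $p$ brings the exponent below four.

\begin{theorem}
\label{thm:full}
There are absolute constants $c,C>0$ such that the following holds for $n\ge C$.
\begin{enumerate}
\item[(a)] For $1<p\le2$ and $0<\delta<1$, every graph on $n$ nodes has a reweighted
subgraph with at most $Cn(p-1)^{-2}\delta^{-4}$ edges that is a $(p,\delta)$-dual for
every $\M$.
\item[(b)] For $1\le p\le\infty$ and $\exp(-c\sqrt{\log n})\le\delta\le(\log n)^{-3}$,
there is an unweighted graph $\G$ on $n$ nodes such that every $(p,\delta)$-dual of
$(\G,\V)$, with or without auxiliary nodes, has at least
$cn\delta^{-4}(\log n)^{-9}$ edges.
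\end{enumerate}
\end{theorem}

We prove the upper bounds in Section~\ref{sec:stat} and the lower bounds in
Section~\ref{sec:comp}.

\section{Statistical Aspects}
\label{sec:stat}

We first bound the change in the estimate caused by a change of graph. Testing
optimality conditions against monotone functions is a standard device for nonlinear
diffusions \cite{BenilanCrandall}.

\begin{lemma}
\label{lem:compare}
Let $u$ and $u'$ solve nLasso on graphs $\G$ and $\Hn$ with the same nodes, sampling
set, labels and $\lambda$. Put $\Delta=\TV_{\Hn}-\TV_{\G}$. For nondecreasing
$\varphi$,
\[
\sum_{i\in\M}(u_i-u_i')\big(\varphi(u_i)-\varphi(u_i')\big)
\le\lambda\Delta(\varphi(u))-\lambda\Delta(\varphi(u')).
\]
\end{lemma}

\begin{proof}
Let $r,r'$ be the optimal supplies. The left side equals
$\ip{r'-r}{\varphi(u)-\varphi(u')}$. Applying \eqref{eq:support} in both graphs gives
$\ip{r'-r}{\varphi(u)}\le\lambda\Delta(\varphi(u))$ and
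$\ip{r'-r}{\varphi(u')}\ge\lambda\Delta(\varphi(u'))$.
\end{proof}

We use the theorem of Batson, Spielman and Srivastava \cite{BSS}: for
$0<\varepsilon\le1$, every weighted graph $\G$ on $n$ nodes has a reweighted subgraph
$\Hn$ with $O(n/\varepsilon^2)$ edges whose Laplacian satisfies
$L_{\G}\preceq L_{\Hn}\preceq(1+\varepsilon)L_{\G}$. It can be found in polynomial
time. Such inequalities pass from Laplacians to cuts, and then to TV, because
$\TV(z)$ is the integral over $t$ of the cut weight of $\{i:z_i>t\}$.

\begin{proof}[Proof of Theorems \ref{thm:main}(a) and \ref{thm:full}(a)]
Take this subgraph, so that $0\le\Delta\le\varepsilon\TV_{\G}$, and let
$\varphi(t)=|t|^{p-1}\sign t$. All norms below are taken over $\M$. By
\eqref{eq:support} and the convexity of $|t|^p$,
\[
0\le\lambda\TV_{\G}(\varphi(u))=\sum_{i\in\M}(x_i-u_i)\varphi(u_i)
\le(\|x\|_p^p-\|u\|_p^p)/p .
\]
Hence $\|u\|_p\le\|x\|_p$, and likewise $\|u'\|_p\le\|x\|_p$. Moreover,
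Lemma~\ref{lem:compare} yields
\begin{equation}
\label{eq:key}
\sum_{i\in\M}(u_i-u_i')\big(\varphi(u_i)-\varphi(u_i')\big)\le\varepsilon\|x\|_p^p .
\end{equation}

For $p\ge2$, each summand is at least $2^{2-p}|u_i-u_i'|^p$. Therefore
\begin{equation}
\label{eq:holder}
\|u-u'\|_p\le2\varepsilon^{1/p}\|x\|_p ,
\end{equation}
and we choose $\varepsilon=(\delta/2)^p$. The claim on the objective follows from
$\mathcal{L}_{\G}(u')\le\mathcal{L}_{\Hn}(u')\le\mathcal{L}_{\Hn}(u)
\le(1+\varepsilon)\mathcal{L}_{\G}(u)$.

For $1<p\le2$, put $s_i=|u_i|+|u_i'|$ and omit the indices with $s_i=0$. Each summand
in \eqref{eq:key} is at least $(p-1)(u_i-u_i')^2s_i^{p-2}$. H\"older's inequality gives
\[
\|u-u'\|_p^2\le\|s\|_p^{2-p}\sum_i(u_i-u_i')^2s_i^{p-2}
\le\frac{2\varepsilon}{p-1}\|x\|_p^2 ,
\]
and we choose $\varepsilon=(p-1)\delta^2/2$.
\end{proof}

Fewer edges suffice if the subgraph may depend on the labels. In that case we can
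apply Carath\'eodory's theorem to the flows that certify optimality.

\begin{proposition}
\label{prop:path}
Fix $\G$, $\M$, $x$ and $\delta>0$. Some reweighted subgraph $\Hn$ with at most
$\lceil4/\delta^2\rceil n$ edges satisfies
$\|P_{\Hn}(x,\lambda)-P_{\G}(x,\lambda)\|_2\le\delta\|x\|_2$ for all $\lambda>0$.
\end{proposition}

\begin{proof}
On any graph, let $r_\lambda$ be the optimal supply and put $r_0=0$. It is continuous
in $\lambda$ by scaling, \eqref{eq:degree} and \eqref{eq:max}. Comparing with the zero
signal gives $\|r_\lambda\|_2\le\|x\|_2$. For $0<\lambda<\mu$ and
$w=r_\mu-r_\lambda$, \eqref{eq:support} gives
$\ip{r_\lambda/\lambda-r_\mu/\mu}{w}\ge0$, that is,
\begin{equation}
\label{eq:path}
\|w\|_2^2\le(\mu/\lambda-1)\ip{r_\lambda}{w}.
\end{equation}
In particular $\ip{r_\lambda}{w}\ge0$, so
$\|r_\mu-r_\lambda\|_2^2\le\|r_\mu\|_2^2-\|r_\lambda\|_2^2$. This also holds for
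$\lambda=0$.

On $\G$, choose $0=\lambda_0<\dots<\lambda_K$ with $K\le\lceil4/\delta^2\rceil$ such
that $\|r_\lambda\|_2^2$ grows by at most $\delta^2\|x\|_2^2/4$ in each interval. Take
$\lambda_K$ so large that a solution is constant on each component. Write the optimal
flow at $\lambda_t$ as $\lambda_tW_{ij}s^t_{ij}$. The $Kn$ equations
$\sum_jW'_{ij}s^t_{ij}=\sum_jW_{ij}s^t_{ij}$ have a nonnegative solution $W'$ with at
most $Kn$ nonzero entries. These weights define $\Hn$.

By \eqref{eq:oc}, the flows $\lambda_tW'_{ij}s^t_{ij}$ certify the same solutions on
$\Hn$. So the two fits agree at each $\lambda_t$. They also agree beyond $\lambda_K$,
where the last certificates remain valid. On $[\lambda_t,\lambda_{t+1}]$, both supply
vectors stay within $\delta\|x\|_2/2$ of $r_{\lambda_t}$.
\end{proof}

\section{Computational Aspects}
\label{sec:comp}

The lower bounds measure how much information a dual has to store. They rest on three
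statements that we prove in the supplementary material. The first says that sparse
flow networks have short descriptions.

\begin{lemma}
\label{lem:cover}
Fix $\M\subseteq\V$ with $|\V|=n\ge3$, an integer $1\le m\le n^2$, and
$0<\varepsilon\le1/24$.
\begin{enumerate}
\item[(i)] There is a list of at most $n^{20m}$ graphs such that every $\Hn$ with at
most $m$ edges, auxiliary nodes allowed, has a representative $\Hn'$ in the list with
\[
\|P_{\Hn}(x,1)-P_{\Hn'}(x,1)\|_2\le n^{-2}\qquad\text{whenever }\|x\|_\infty\le n^2 .
\]
\item[(ii)] For graphs without auxiliary nodes, the same holds with error
$n^{-2}+3\sqrt\varepsilon\,\|x\|_2$ and a list whose length has logarithm at most
\begin{equation}
\label{eq:entropy}
O(n\log n)+m\log\frac{en^2}{m}+m\log\Big(e+\frac{2en}{\varepsilon^2m}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

The other two provide many graphs that nLasso can tell apart.

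\begin{proposition}
\label{prop:readers}
There are absolute constants $\rho,c_1,D_0>0$ and $b_0\ge20$ with the following
property. For each integer $D$ with $D_0\le D\le n/(5b_0)$, there are sets
$\Rd\subseteq\M\subseteq\V$ with $|\Rd|\ge n/\sqrt D$, and at least
$\exp(c_1nD\log(n/D))$ graphs on $\V$, such that any two of them satisfy
\[
|P_{\G}(x,1)-P_{\G'}(x,1)|_{\Rd}\ge\rho/3\qquad\text{for some $x$ with }
\|x\|_\infty\le3 .
\]
\end{proposition}

\begin{proposition}
\label{prop:torus}
There are absolute constants $c_2,k_0>0$ and $C_2\ge1$ with the following property.
Let $k$ be an integer with $k_0\le k\le c_2\sqrt{\log n}$, and let $D=2^k$ and $\M=\V$.
There are $\lambda\in[1/n,1]$ and at least $\frac12\exp(nD/32)$ unweighted graphs on
$\V$ such that any two of them satisfy
\[
|P_{\G}(x,\lambda)-P_{\G'}(x,\lambda)|_{\V}\ge\frac{c_2}{D^{1/4}\log^2n}
\qquad\text{for some $x$ with }\|x\|_\infty\le C_2 .
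\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Let $D^*=\lfloor\min\{(\rho/(60\delta))^{2p},\,n/(5b_0)\}\rfloor$, where the first term
is infinite for $p=\infty$. For small $c$ and large $C$ we have $D^*\ge D_0$. Take any
integer $D\in[D_0,D^*]$ and the family of Proposition~\ref{prop:readers}. Suppose that
each member has a $(p,\delta)$-dual with at most $m$ edges, where $1\le m\le n^2$.

For $\|x\|_\infty\le3$, the fits of a member and its dual differ in $|\cdot|_{\Rd}$ by
at most
\[
3\delta(n/|\Rd|)^{1/p}\le3\delta D^{1/(2p)}\le\rho/20 .
\]
Apply Lemma~\ref{lem:cover} with $\varepsilon=c_3/\sqrt D$ for a small absolute
constant $c_3$. In either list, the fits of a dual and its representative differ in
$|\cdot|_{\Rd}$ by at most $n^{-2}+9\sqrt\varepsilon D^{1/4}\le\rho/20$. Since
$4\rho/20<\rho/3$, distinct members have distinct representatives.

The list in (i) now gives
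\begin{equation}
\label{eq:count}
20\,m\log n\ge c_1nD\log(n/D).
\end{equation}
Taking $D=\min\{D^*,\lfloor\sqrt n\rfloor\}$ proves the first claim of (c), and taking
$D=D^*$ proves the second. If $D^*\le\sqrt n$, then \eqref{eq:count} also proves (b).

If $D=D^*>\sqrt n$, use the list in (ii) with $m=\lfloor\beta nD\rfloor$. Then
\eqref{eq:entropy} is $O(n\log n)+O(\beta nD\log(n/(\beta D)))$. For a small absolute
constant $\beta$ and large $n$, this is less than $c_1nD\log(n/D)$. So some member
needs more than $\beta nD$ edges, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}(b)]
Let $D=2^k$ be the largest power of two with $c_2D^{-1/4}(\log n)^{-2}\ge4C_2\delta$.
Then $D$ has order $\delta^{-4}(\log n)^{-8}$. The range of $\delta$ ensures
$k_0\le k\le c_2\sqrt{\log n}$, so Proposition~\ref{prop:torus} applies. Suppose that
each member of its family has a $(p,\delta)$-dual with at most $m\le n^2$ edges.

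For $\|x\|_\infty\le C_2$, a dual has error at most $C_2\delta$ in $|\cdot|_{\V}$. Since
$\|x/\lambda\|_\infty\le n^2$ and $\lambda\le1$, scaling shows that passing to the
representative of Lemma~\ref{lem:cover}(i) adds at most $n^{-2}$. As
$2C_2\delta+2n^{-2}<4C_2\delta$, the representatives are distinct. Hence
$20m\log n\ge nD/32-\log2$.
\end{proof}

\section{A Worked Example}

A star shows where the exponent $1/p$ in \eqref{eq:holder} comes from. Its center is
unsampled. It has $\ell\ge4$ leaves with label $3$, another $\ell$ leaves with label
$-3$, and one leaf with label $0$, which we call the reader. Let $\lambda=1$. The
edges to the negative leaves have weight $1-2/\ell$ and all others have weight $1$.

By \eqref{eq:degree}, each leaf is fitted within $1$ of its label. If the center had a
value below $2$, it would receive $\ell$ units of flow and could pass on at most
$\ell-1$. So it lies above the reader, whose fitted value is therefore $1$. If we
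lower the positive edges instead of the negative ones, this value becomes $-1$.

The cuts of the two stars agree within a factor $1+O(1/\ell)$. Their fits differ by at
least $2$, while $\|x\|_p=3(2\ell)^{1/p}$. The proof of Proposition~\ref{prop:readers}
lets many such centers share their leaves.

\section{Conclusion}

We have determined the worst-case size of a flow network that is dual to nLasso at a
given accuracy. For the Euclidean norm and networks on the data nodes, it is
$\Theta(\min\{n/\delta^4,n^2\})$. Thus spectral sparsification is optimal for this
task up to a constant factor. Our bounds for $1<p<2$, and for fully sampled graphs with
$p=2$, match only up to logarithmic factors and in a restricted range of $\delta$. We
have not determined the exponent for fully sampled graphs with $p>2$.

\section{Supplementary Material}

\noindent{\bf Proof of Lemma \ref{lem:cover}(i).}
Let $\|x\|_\infty\le n^2$. By \eqref{eq:max} with $x'=0$, the optimal supplies satisfy
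$|r_i|\le2n^2$. Cancelling directed cycles in an optimal flow preserves feasibility and
supplies. The resulting flow is a sum of paths, so it carries at most $2n^3$ on each
edge. Capping all weights at $2n^3$ therefore leaves the fit unchanged.

Next, round the weights down to multiples of $n^{-10}$. Truncating a signal to
$[-n^2,n^2]$ does not increase the objective, so we may use solutions in this range.
For such signals, rounding changes TV by at most $m\cdot n^{-10}\cdot2n^2\le2n^{-6}$.
By Lemma~\ref{lem:compare} with $\varphi(t)=t$, the fit moves by at most
$2n^{-3}\le n^{-2}$.

After discarding isolated auxiliary nodes, we may name the nodes from a fixed set of
size $n+2m\le3n^2$. An edge then has at most $9n^4$ positions and $3n^{13}$ weights,
including zero. This gives at most $n^{20m}$ graphs. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:cover}(ii).}
We use the theorem of Kyng, Luh and Song \cite{KLS}. For vectors $z_f$ and independent
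real random variables $\xi_f$ with finite supports, there are values $\xi_f^*$ in these
supports with
\[
\Big\|\sum_f(\xi^*_f-\Ex\xi_f)z_fz_f^T\Big\|
\le4\Big\|\sum_f\operatorname{Var}(\xi_f)(z_fz_f^T)^2\Big\|^{1/2}.
\]

First round $\Hn$ as in (i), at a cost of $n^{-2}$, and let $L$ be the Laplacian of the
result. Apply \cite{BSS} with accuracy $1$ and round the new weights up to multiples of
$n^{-10}$. This rounding adds at most $L$ to the Laplacian. We obtain a graph with
$O(n)$ edges whose Laplacian satisfies $L\preceq L_0\preceq3L$. Its weights are at most
$6n^4$, so there are $n^{O(n)}$ possibilities for $L_0$.

For an edge $f=\{i,j\}$ of $\Hn$, let $z_f=(L_0^{+})^{1/2}(\mathbf 1_i-\mathbf 1_j)$
and $\tau_f=\varepsilon^2/\|z_f\|_2^2$. Let $\xi_f$ have mean $W_f$ and be supported on
the two multiples of $\tau_f$ that enclose $W_f$. Then
$\operatorname{Var}(\xi_f)\le W_f\tau_f$, so
\[
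\sum_f\operatorname{Var}(\xi_f)(z_fz_f^T)^2\preceq\varepsilon^2\sum_fW_fz_fz_f^T
\preceq\varepsilon^2I .
\]
We obtain a graph $\Hn'$ with weights $k_f\tau_f$, for integers $k_f\ge0$, whose
Laplacian satisfies $(1-12\varepsilon)L\preceq L'\preceq(1+12\varepsilon)L$. Moreover,
$\sum_fk_f=\varepsilon^{-2}\operatorname{tr}(L_0^+L')\le2n/\varepsilon^2$.

The graph $\Hn'$ is determined by $L_0$, a set of $m$ node pairs containing its edges,
and the integers $k_f$. The number of choices is at most
$n^{O(n)}\binom{n^2}{m}\binom{m+\lfloor2n/\varepsilon^2\rfloor}{m}$, which gives
\eqref{eq:entropy}.

Finally, let $u,u'$ be solutions on $\Hn,\Hn'$. By \eqref{eq:support},
$\TV_{\Hn}(u)=\sum_{\M}(x_i-u_i)u_i\le\|x\|_2^2/4$, and the same bound holds for
$\TV_{\Hn'}(u')$. Since $\TV_{\Hn}\le2\TV_{\Hn'}$, Lemma~\ref{lem:compare} bounds the
squared distance of the fits by
$12\varepsilon\TV_{\Hn}(u)+24\varepsilon\TV_{\Hn'}(u')\le9\varepsilon\|x\|_2^2$. \qed

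\medskip
\noindent{\bf Proof of Proposition \ref{prop:readers}.}
Let $T\ge20$ be a large absolute integer, fixed in Step 4. Put
\[
\rho=T^{-3},\qquad\gamma=T^{-4},\qquad b_0=2^{4/\gamma},
\]
and take $D_0\ge T^3$ large in terms of $T$. Let $b=\lfloor n/(5D)\rfloor\ge b_0$ and
$N=bD$, so that $n/10\le N\le n/5$.

\emph{Step 1: many regular layouts.} A \emph{layout} is a list of $N$ words from
$[b]^D$. It is \emph{regular} if, in each position, each letter occurs in exactly $D$
words. For a uniformly random layout, the letter counts in one position take at most
$\binom{N+b}{b}\le(e(D+1))^b$ values, and the balanced value is the most likely. So a
random layout is regular with probability at least $(e(D+1))^{-N}$.

Fix a layout. Call a word \emph{exceptional} if it agrees with some word of this layout
in more than $\gamma D$ positions. A random word is exceptional with probability at
most $N2^Db^{-\gamma D}\le b^{-\gamma D/2}$. So a random layout contains more than
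$\gamma N$ exceptional words with probability at most $2^Nb^{-\gamma^2DN/2}$.

Repeatedly select a remaining regular layout and discard all layouts with more than
$\gamma N$ words that are exceptional for it. This selects at least
\[
(2e(D+1))^{-N}b^{\gamma^2DN/2}\ge b^{\gamma^2DN/4}\ge\exp(c_1nD\log(n/D))
\]
layouts. Each has at most $\gamma N$ exceptional words with respect to any earlier one.

\emph{Step 2: the graphs.} A regular layout defines a $D$-regular bipartite graph
between its $N$ words and the $N$ position--letter pairs. By Marcus, Spielman and
Srivastava \cite{MSS}, every $D$-regular bipartite graph with $D\ge3$ has an edge
signing whose signed adjacency matrix has norm at most $2\sqrt{D-1}$. After scaling, we
obtain a matrix $A\in\{0,\pm D^{-1/2}\}^{N\times N}$ with $\|A\|\le2$. Its rows, which
correspond to words, and its columns have unit length.

Put $\eta=T/(4\sqrt D)$, so that $1/N\le\eta\le1/2$. The graph $\G_A$ has the following
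nodes and edges.
\begin{itemize}
\item There are $N$ unsampled \emph{centers} $v\in[N]$.
\item There are $2N$ sampled \emph{inputs} $(j,\pm)$. If $A_{vj}\ne0$, center $v$ is
joined to $(j,\sign A_{vj})$ with weight $1/D$.
\item Each center is joined to its own sampled \emph{anchor} with weight $2\eta$.
\item There is a set $\Rd$ of $\lceil2\eta N\rceil$ sampled \emph{readers}. Each center
is joined to one reader with weight $\eta$, and the centers are distributed among the
readers as evenly as possible.
\end{itemize}
These are at most $5N$ nodes. We add isolated unsampled nodes to reach $n$. A reader has
at most $1/(2\eta)+1\le1/\eta$ neighbors, so every sampled node has weighted degree at
most $1$. Also $n/\sqrt D\le|\Rd|\le3\eta N$.

\emph{Step 3: the fit at the readers.} For $a\in\{\pm1\}^N$, give input $(j,\pm)$ the
label $\pm3a_j$, each anchor the label $-3$, and each reader the label $0$. Let $(u,y)$
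be optimal for $\lambda=1$. By \eqref{eq:degree}, nodes with label $3$ have $u\ge2$,
nodes with label $-3$ have $u\le-2$, and readers have $|u|\le1$.

Let $W_+$ and $W_-$ be the total weights from center $v$ to inputs with positive and
negative labels. Then $W_+-W_-=(Aa)_v/\sqrt D$. If $u_v<2$, all edges from positive
inputs are saturated towards $v$, and conservation at $v$ forces $W_+\le W_-+3\eta$.
Similarly, $u_v>-2$ forces $W_-+2\eta\le W_++\eta$.

Consequently, if $(Aa)_v>3T/4$, then $u_v\ge2$ and $v$ sends $\eta$ to its reader. If
$(Aa)_v<T/4$, then $u_v\le-2$ and it sends $-\eta$. The value of a reader equals its net
inflow. Hence, for solutions $u$ on $\G_A$ and $u'$ on $\G_{A'}$,
\begin{equation}
\label{eq:readers}
\sum_{i\in\Rd}(u_i-u_i')\ge2\eta\,Q(a),\qquad
Q(a):=\#\{v:(Aa)_v>3T/4\}-\#\{v:(A'a)_v\ge T/4\}.
\end{equation}

\emph{Step 4: separating labels.} Let $A'$ come from a later layout than $A$. It
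suffices to find $a$ with $Q(a)\ge\rho N/2$, since \eqref{eq:readers} then gives
$|u-u'|_{\Rd}\ge\eta\rho N/|\Rd|\ge\rho/3$.

Let $\xi\in\{0,\pm1\}^N$ have independent entries that take each of the values $\pm1$
with probability $\rho$. Expanding the fourth power gives, for any vector $g$,
\begin{equation}
\label{eq:fourth}
\Ex\ip{g}{\xi}^4\le12\rho^2\|g\|_2^4+2\rho\|g\|_\infty^2\|g\|_2^2 .
\end{equation}
Put $\mu=TA^{\top}\xi$. Given $\xi$, draw independent signs $a_j$ with means
$\clip(\mu_j)$. Write
\[
a=\mu+\kappa+\nu,\qquad\kappa=\clip(\mu)-\mu,\qquad\nu=a-\clip(\mu).
\]
In the following estimates, the implied constants do not depend on $T$.

We first bound the effect of $\kappa$ and $\nu$. Let $Z$ be $A$ or $A'$. Since
$|\kappa_j|\le\mu_j^2$ and $1/D\le\rho$, \eqref{eq:fourth} gives
$\Ex\kappa_j^2\le14T^4\rho^2$. Thus $\Ex\|Z\kappa\|_2^2\le56T^4\rho^2N$. The expected
number of $v$ with $|(Z\kappa)_v|\ge T/16$ is therefore $O(T^2\rho^2N)=O(\rho N/T)$.
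Given $\xi$, the $\nu_j$ are independent, centered and bounded by $2$, so
$\Ex(Z\nu)_v^4=O(1)$. The expected number of $v$ with $|(Z\nu)_v|\ge T/16$ is therefore
$O(N/T^4)=O(\rho N/T)$.

Next, $(A'\mu)_v=T\ip{g}{\xi}$, where $g$ is row $v$ of $A'A^{\top}$. We have
$\|g\|_2\le2$, and $\|g\|_\infty\le\gamma$ unless word $v$ is exceptional. By
\eqref{eq:fourth}, the expected number of $v$ with $(A'\mu)_v\ge T/8$ is at most
\[
\gamma N+O(\rho^2+\rho\gamma^2)N=O(\rho N/T).
\]

Finally, $AA^{\top}$ has unit diagonal and rows of length at most $2$. So
$(A\mu)_v/T-\xi_v$ is centered, independent of $\xi_v$, and has variance at most
$8\rho$. By Chebyshev's inequality, $(A\mu)_v\ge7T/8$ with probability at least
$\rho(1-512\rho)$.

Together, these estimates give $\Ex Q(a)\ge\rho N(1-O(1/T))$. This is at least
$\rho N/2$ for large $T$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop:torus}.}
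Put
\[
q=\lceil D^{1/4}\rceil,\qquad F=4\sqrt{D\log n},\qquad\lambda=1/(qF).
\]
For large $k_0$ and small $c_2$ we have $q\ge24(2k+1)$, $2q^{k+1}\le n$,
$2k+2\le\sqrt{\log n}$ and $\lambda\in[1/n,1]$.

\emph{Step 1: the graphs.} Let $I$ consist of $\lfloor n/(2q^{k+1})\rfloor$ disjoint
copies of $\mathbb Z_q^{k+1}$, so that $|I|\ge n/4$. Addition is understood within a
copy. For $z\in\{0,1\}^k$, put $h_z=(1,z)\in\mathbb Z^{k+1}$. Given signs
$\omega=(\omega_{v,z})$, the graph $\G_\omega$ has nodes $v^0,v^1$ for $v\in I$, and
unit-weight edges
\[
\{v^0,\ (v+\omega_{v,z}h_z)^1\},\qquad v\in I,\ z\in\{0,1\}^k .
\]
We add isolated nodes to reach $n$. All signals and labels below vanish on them.

\emph{Step 2: signals with explicit flows.} A \emph{query} consists of
$\alpha\in\{0,1\}^k$, $t\in\{0,\dots,k+1\}$ and $\sigma\in\mathbb Z_q$. There are at
most $n$ queries. Put $a=(1-2t,2\alpha)$. The integer
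$\ip{a}{h_z}=2(\ip{\alpha}{z}-t)+1$ is odd and has absolute value at most $2k+1$. Let
$s_z$ be its sign. Define
\[
\theta_v=\frac{2\pi}{q}(\ip{a}{v}+\sigma)\bmod2\pi,\qquad
u_{v^0}=u_{v^1}=\clip(2\sin\theta_v),\qquad\psi_v=\clip(2\cos\theta_v).
\]
Along the edge $(v,z)$, starting at $v^0$, the angle changes by an amount of sign
$\omega_{v,z}s_z$ and of absolute value between $2\pi/q$ and $\pi/12$. Send the flow
$\lambda\psi_v\omega_{v,z}s_z$ along this edge towards $v^0$.

If $u$ differs at the two ends, the arc between their angles meets
$\{|\sin\theta|<1/2\}$. It then lies within $\pi/4$ of $0$ or of $\pi$. In the first
case, $\psi_v=1$ and $\clip(2\sin\theta)$ is nondecreasing on the arc. In the second,
$\psi_v=-1$ and it is nonincreasing. So the flow saturates the edge from its higher to
its lower end. Writing $r^\omega$ for the supplies, \eqref{eq:oc} gives
\begin{equation}
\label{eq:explicit}
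P_{\G_\omega}(u+r^\omega,\lambda)=u .
\end{equation}
With $S_v(\omega):=\sum_z\omega_{v,z}s_z$, the supplies are
\[
r^\omega_{v^0}=-\lambda\psi_vS_v(\omega),\qquad
r^\omega_{v^1}=\lambda\sum_z\sum_{\iota=\pm1}
\mathbf 1[\omega_{v-\iota h_z,z}=\iota]\;\iota\,s_z\,\psi_{v-\iota h_z}.
\]

\emph{Step 3: the family.} Let $\omega$ be uniformly random. Then
$\Ex r^\omega_{v^0}=0$. Since $\clip(2\cos\theta)$ is $2$-Lipschitz,
\[
|\Ex r^\omega_{v^1}|\le\frac\lambda2\sum_z|\psi_{v-h_z}-\psi_{v+h_z}|
\le\frac{4\pi\lambda D(2k+1)}{q}\le\frac{\pi(2k+1)}{\sqrt{\log n}}\le\pi .
\]
Each supply is a sum of independent terms. By Hoeffding's inequality, it deviates from
its mean by more than $\lambda F=1/q$ with probability at most
$2\exp(-F^2/(2D))=2n^{-8}$. Call $\omega$ \emph{good} if this happens for no node and
no query. At least half of all $\omega$ are good. For good $\omega,\omega'$ and every
query,
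\begin{equation}
\label{eq:good}
\|u+r^\omega\|_\infty\le6=:C_2,\qquad\|r^\omega-r^{\omega'}\|_\infty\le2/q .
\end{equation}
A Hamming ball of radius $|I|D/4$ contains at most a fraction $\exp(-|I|D/8)$ of all
sign arrays. A greedy choice thus gives at least $\frac12\exp(nD/32)$ good arrays with
pairwise $\|\omega-\omega'\|_2^2\ge|I|D$.

\emph{Step 4: separating labels.} Fix two members $\omega,\omega'$ and a query. Let
$x=u+r^\omega$ and $u'=P_{\G_{\omega'}}(x,\lambda)$. By \eqref{eq:max},
\eqref{eq:explicit} and \eqref{eq:good}, we have $\|u'-u\|_\infty\le2/q$.

Call $v$ \emph{active} if $\theta_v$ is within $\pi/12$ of $0$. On each edge at such a
node $v^0$, the signal $u$ changes by at least $2\cos(\pi/6)\cdot2\pi/q>4/q$. So $u'$
changes strictly in the same direction, and \eqref{eq:oc} forces the optimal supply at
$v^0$ in $\G_{\omega'}$ to be $r^{\omega'}_{v^0}$. Therefore
\begin{equation}
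\label{eq:active}
|u'_{v^0}-u_{v^0}|=\lambda|S_v(\omega-\omega')|\qquad\text{for active }v .
\end{equation}

It remains to bound these sums from below. For $f\in\R^{\{0,1\}^k}$, let
$S(\alpha,t)=\sum_zf_zs_z$. Then $S(\alpha,t)-S(\alpha,t+1)$ is twice the sum of the
$f_z$ with $\ip{\alpha}{z}=t$. Hence
\[
\Big|\sum_z(-1)^{\ip{\alpha}{z}}f_z\Big|\le\sum_{t=0}^{k+1}|S(\alpha,t)| .
\]
Parseval's identity and the Cauchy--Schwarz inequality give
$\Ex_{\alpha,t}S(\alpha,t)^2\ge\|f\|_2^2/(k+2)^2$ for uniform $\alpha$ and $t$.

Now draw the whole query uniformly. Given $\alpha$ and $t$, each $v$ is active with
probability at least $1/24$, and $S_v$ does not depend on $\sigma$. Using
$\|u'-u\|_1\ge(q/2)\|u'-u\|_2^2$ and \eqref{eq:active}, we obtain
\[
\Ex\|u'-u\|_1\ge\frac q2\cdot\frac{\lambda^2|I|D}{24(k+2)^2}
=\frac{|I|}{768\,q\,(k+2)^2\log n}\ge\frac{c_2\,n}{D^{1/4}\log^2n}
\]
for small $c_2$. Some query attains this bound, and $u=P_{\G_\omega}(x,\lambda)$ by
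\eqref{eq:explicit}. \qed

\end{document}
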